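# The 1-norm limit of local p-norm cuts: sharp dependence on the exponent and a uniform strongly local algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local $q$-norm cuts of Liu and Gleich grow a single seed into a cluster at $q=1.1$, whereas the minimum cut at $q=1$ typically cannot. We ask what these cuts converge to as $q\to1$, and how fast. After the rescaling $y=x^{q-1}$, which preserves sweep cuts, the limit is a discrete inverse mean curvature flow. It is given by a cascade of ratio-cut problems, and the minimum cut is only its top level. We prove that the rescaled solution is Lipschitz in $q$ on all of $[1,\infty)$, with constant $O(\gamma^{-1/2})$ on every graph, where $\gamma$ is the localization parameter. This order is optimal. We also give a deterministic algorithm that reaches accuracy $\delta$ in time $\tilde O\big(\mathrm{vol}(S)/(\kappa(\delta^2\gamma)^{1/q})\big)$, uniformly for $1\le q\le2$, where $S$ is the seed set and $\kappa$ the sparsity parameter. The bound for the nonlinear push method grows like $(\delta\gamma\kappa)^{-1/(q-1)}$, and we show that push does need time exponential in $1/(q-1)$. Finally, we prove a Cheeger inequality for the computed vector under the leaking assumption alone. At $q=1$ it is linear in the target conductance.

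## 1 Introduction

Local clustering methods come in two main kinds. Diffusions such as seeded PageRank [2] minimize a 2-norm and can expand a small seed set. Flow methods [3, 4] minimize a 1-norm and find sharper boundaries, but they need a large seed set. Liu and Gleich [1] interpolate with a $q$-norm, as do Fountoulakis, Wang and Yang [5] in a related model. Both papers regard minimum cuts as the $q=1$ end of the family.

The first figure of [1] suggests that something is missing from this picture. A 1.1-norm cut grows one pixel into a whole window, while the 1-norm methods do not grow it at all. The solver had also not converged after a million steps. What would happen at $q=1.001$, and could the answer be computed?

We show that the apparent discontinuity at $q=1$ comes from the choice of scale. Outside the minimum cut, the entries of the solution $x$ vanish exponentially in $1/(q-1)$, but $x^{q-1}$ converges and keeps their order. This change of variable is due to Moser [6], who used its logarithm to construct inverse mean curvature flow in $\mathbb R^n$. Our contributions are the combinatorial description of the limit on graphs, sharp graph-independent estimates, and an algorithm that remains efficient at the limit.

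Section 2 identifies the limit and proves a stability lemma on which the quantitative results rest. Section 3 gives the algorithm. Up to logarithms, its bound is no worse than that of [1] in any parameter, and it has a smaller power of $1/\gamma$ for every $q\in(1,2]$. Section 4 proves the Lipschitz theorem, its sharpness, and the Cheeger inequality. Section 5 works out the limit on trees and on the grid, and Section 6 discusses related work.

## 2 Rescaled local graph cuts

Let $G=(V,E,w)$ be a finite connected undirected graph with weights $w_{ij}\ge1$ and weighted degrees $d_i>0$. Volume, cut and conductance $\phi$ have their usual meanings, and $w(A,B)$ is the total weight between $A$ and $B$. For a vector $m$ we write $m(A)=\sum_{i\in A}m_i$. Logarithms are natural.

Fix a nonempty seed set $S$, put $\sigma=\mathrm{vol}(S)$, and fix $0<\gamma\le1$ and $0\le\kappa<1$. The $q$-norm cut of [1] minimizes, over $x\ge0$,

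$$
\frac1q\Big(\sum_{ij\in E}w_{ij}|x_i-x_j|^q+\gamma\sum_{i\in S}d_i|1-x_i|^q+\gamma\sum_{i\notin S}d_ix_i^q\Big)+\gamma\kappa\sum_i d_ix_i. \tag{1}
$$

For $q>1$ the minimizer is unique and lies in $[0,1]^V$.

Add a source $s$, joined to each $i\in S$ with weight $w_{si}=\gamma d_i$, and always set $x_s=y_s=1$. An *arc* is an ordered pair of adjacent nodes of $V\cup\{s\}$. Write $\varepsilon=q-1$, and for $a,b\ge0$ define

$$
f_q(a,b)=\operatorname{sgn}(a-b)\,\big|a^{1/\varepsilon}-b^{1/\varepsilon}\big|^{\varepsilon}\quad(q>1),\qquad f_1(a,b)=\operatorname{sgn}(a-b)\max(a,b).
$$

Each $f_q$ is antisymmetric, homogeneous of degree one, nondecreasing in $a$ and nonincreasing in $b$. Also $f_q(a,b)\le a$ and $f_q(0,b)=-b$. For $a>b$ we have $a=\|(b,f_q(a,b))\|_{1/\varepsilon}$, and $f_q(a,b)$ is nonincreasing in $q$.

**Definition 1.** A *state* $(y,F,g)$ consists of $y\in[0,1]^V$, an antisymmetric flow $F$ with $F_{ij}\le w_{ij}y_i$ on every arc, and numbers $0\le g_i\le\kappa d_i$ with $g_i=\kappa d_i$ whenever $y_i>0$. Its *mass* and *imbalance* at $i\in V$ are

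$$
m_i=g_i+d_iy_i\mathbf 1[i\notin S],\qquad r_i=m_i+\frac1\gamma\sum_jF_{ij}.
$$

It is a *$q$-solution* if $r=0$ and $F_{ij}=w_{ij}f_q(y_i,y_j)$ on every arc. When $q=1$, the last requirement is dropped on arcs with $y_i=y_j$.

For $q>1$ these are the KKT conditions of (1), with $y=x^{q-1}$ and $g$ the residual of [1]. We write $y^{(q)}$ and $m^{(q)}$ for the solution and its mass. Summing $r_i=0$ shows that every solution satisfies

$$
m(V)\le\sigma,\qquad \sum_id_iy_i\le2\sigma,\qquad \kappa\,\mathrm{vol}(\operatorname{supp}y)\le\sigma. \tag{2}
$$

We measure the distance between two states by

$$
\|m-m'\|_1=\sum_{i\notin S}d_i|y_i-y_i'|+\|g-g'\|_1 .
$$

The equality holds because $y_i-y_i'$ and $g_i-g_i'$ never have opposite signs. By (2), the natural unit for this distance is $\sigma$.

To describe the limit, define for disjoint $A,B\subseteq V$

$$
\begin{aligned}
\mathrm{in}_A(B)&=\gamma\,\mathrm{vol}(B\cap S)-\gamma\kappa\,\mathrm{vol}(B)+\sum_{i\in A,\,j\in B}w_{ij}y_i,\\
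\mathrm{out}_A(B)&=w\big(B,V\setminus(A\cup B)\big)+\gamma\,\mathrm{vol}(B\setminus S).
\end{aligned}
$$

These depend on $y$ only through its values on $A$.

**Theorem 2.** *A 1-solution exists, its vectors $y=y^{(1)}$ and $m^{(1)}$ are unique, and $y^{(q)}\to y^{(1)}$ as $q\downarrow1$. For $0<z\le1$ and $A=\{i\in V:y_i>z\}$, the level $\{i\in V:y_i=z\}$ is the largest minimizer of*

$$
z\,\mathrm{out}_A(B)-\mathrm{in}_A(B),\qquad B\subseteq V\setminus A. \tag{3}
$$

*For $z<1$ the minimum is zero.*

*Proof.* States form a compact set. If $a_q\to a$, $b_q\to b$ and $a>b$, then $f_q(a_q,b_q)\to a$ as $q\downarrow1$. So every limit point of $q$-solutions is a 1-solution. This gives existence, and convergence will follow from uniqueness.

Take any 1-solution. We first note:

$(*)$ There is no nonempty $B'\subseteq S$ with $y<1$ on $B'$ such that every edge leaving $B'$ leads to a strictly larger value of $y$.

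Indeed, such a set receives flow $\gamma\,\mathrm{vol}(B')$ from $s$ and nonnegative flow on its other boundary edges. This contradicts $m(B')\le\kappa\,\mathrm{vol}(B')$.

Let $R=V\setminus A$. Each arc $ij$ from $A$ to $R$ carries $w_{ij}y_i$. Summing $r_i=0$ over $B\subseteq R$ therefore rewrites (3) as

$$
\sum_{i\in B,\,j\in R\setminus B}(w_{ij}z-F_{ij})+\gamma\sum_{i\in B\setminus S}d_i(z-y_i)+\gamma\sum_{i\in B}(\kappa d_i-g_i)-\sum_{i\in B\cap S}(\gamma d_i-F_{si}).
$$

All four sums have nonnegative terms. The first three vanish for $B=\{y=z\}$. A term of the fourth can be nonzero only if $y_i=z=1$. Hence $\{y=z\}$ is a minimizer, and the minimum is zero for $z<1$.

For any minimizer $B$, the first three sums must vanish. Then $B'=\{i\in B:y_i<z\}$ lies in $S$ and has no edge to $R\setminus B$. By $(*)$ it is empty, so $\{y=z\}$ is the largest minimizer.

If two 1-solutions had different vectors $y$, this description would be contradicted at the largest $z>0$ where their levels differ. Finally, $y$ determines $m$. This is clear where $y_i>0$. Where $y_i=0$, every incoming flow equals $w_{ji}y_j$. ∎

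Theorem 2 computes $y^{(1)}$ from the top down:

1. At $z=1$, expression (3) is the objective (1) for $q=1$ at the indicator of $B$, minus $\gamma\sigma$. So $\{y=1\}$ is the largest source side of a minimum cut. It may be empty.
2. Let $A$ be the union of the levels found so far. The next value is $\max_{B\ne\emptyset}\mathrm{in}_A(B)/\mathrm{out}_A(B)$, and the next level is the largest maximizer. The denominators are positive by $(*)$.
3. When this maximum is not positive, $y=0$ on the remaining nodes.

Each step is a ratio-cut problem of the kind used in flow improvement [3, 4]. The set found is deleted, and its boundary edges become new sources. This is how the limit grows a single seed. Every set $\{y^{(1)}\ge z\}$ is a sweep set of (1) for all $q$ close enough to 1, even though $x_i\to0$ wherever $y^{(1)}_i<1$.

The next lemma bounds the distance from an arbitrary state to a solution. For a state and an exponent $q\ge1$, put

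$$
L_{ij}(z)=\big(w_{ij}f_q(z,y_j)-F_{ij}\big)_+\,\mathbf 1[0<z\le y_i],\qquad D_q=\sum_{\text{arcs }ij}\int_0^\infty L_{ij}(z)\,\frac{dz}{z}.
$$

We call $D_q$ the *defect* of the state.

**Lemma 3.** *Every state satisfies $\|m-m^{(q)}\|_1\le\|r\|_1+\sqrt{6\sigma D_q/\gamma}$ for every $q\ge1$.*

*Proof.* Let $(y',F',g')$ be a $q$-solution, with mass $m'$. We compare $y$ with multiples $\lambda y'$ and average over $\lambda$. Put $L(\lambda)=\sum_{ij}L_{ij}(\lambda y_i')$, so that $\int_0^\infty L(\lambda)\,d\lambda/\lambda\le D_q$.

We claim that for all but finitely many $\lambda>0$,

$$
y_i\ge\lambda y'_i\ \text{ and }\ y_j\le\lambda y_j'\quad\Longrightarrow\quad\lambda F'_{ij}-F_{ij}\le L_{ij}(\lambda y_i'). \tag{4}
$$

There are three cases.

- If $y_i'=0$, then $\lambda F'_{ij}=-\lambda w_{ij}y'_j\le-w_{ij}y_j\le F_{ij}$.
- If $q=1$ and $y_i'=y_j'>0$, discard the value of $\lambda$ with $\lambda y_j'=y_j$. Then $\lambda F'_{ij}\le w_{ij}\lambda y_i'=w_{ij}f_1(\lambda y_i',y_j)$.
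- Otherwise, $\lambda F'_{ij}=w_{ij}f_q(\lambda y_i',\lambda y_j')\le w_{ij}f_q(\lambda y_i',y_j)$.

For $\lambda>1$, let $U\subseteq V$ consist of the nodes with $y_i>\lambda y_i'$ and the nodes with $y_i=y_i'=0$ and $g_i>g_i'$. Then $m\ge m'$ on $U$ and $m\le\lambda m'$ off $U$. Every arc leaving $U$, including any arc to $s$, satisfies the hypothesis of (4). Hence

$$
\|(m-m')_+\|_1\le(m-\lambda m')(U)+(\lambda-1)m'(V)\le\|r_+\|_1+\frac{L(\lambda)}\gamma+(\lambda-1)\sigma .
$$

For $\lambda<1$, let $U$ consist of the nodes with $y_i<\lambda y_i'$ and the nodes with $y_i=y_i'=0$ and $g_i<g_i'$. Then $m'\ge m$ on $U$ and $m\ge\lambda m'$ off $U$. Now (4) applies to every arc entering $U$, so

$$
\|(m'-m)_+\|_1\le(\lambda m'-m)(U)+(1-\lambda)m'(V)\le\|r_-\|_1+\frac{L(\lambda)}\gamma+(1-\lambda)\sigma .
$$

Define $p_+=(\|(m-m')_+\|_1-\|r_+\|_1)_+/\sigma$ and $p_-=(\|(m'-m)_+\|_1-\|r_-\|_1)_+/\sigma$. Both are at most 1, because $m(V)\le\sigma+\|r_+\|_1$ and $m'(V)\le\sigma$. Integrating the two bounds against $d\lambda/\lambda$ over $(1,1+p_+)$ and $(1-p_-,1)$ gives

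$$
\frac{D_q}{\gamma\sigma}\ge\frac{p_+^2}4+\frac{p_-^2}2\ge\frac{(p_++p_-)^2}6 .\qquad∎
$$

## 3 A strongly local algorithm

The push method keeps every flow exactly equal to $w_{ij}f_q(y_i,y_j)$. Near $q=1$ this forces it to resolve exponentially small differences between neighbors. We instead restrict $y$ to a coarse geometric grid and let the flows lag by one grid step. Lemma 3 bounds the resulting error.

Let $1\le q\le2$, $\kappa>0$ and $0<\delta\le1$, and put $\eta=(\delta^2\gamma/200)^{1/q}$. The *labels* are $0$ and $(1+\eta)^{-k}$ for $0\le k\le K$, where $K$ is least such that $\tau:=(1+\eta)^{-K}\le\eta^q\kappa$. Write $y_i^-$ for the label preceding $y_i$, with $0^-=0$.

Add a sink $t$ and a one-way arc $it$ for each $i\in V$, whose flow we write as $\gamma a_i$. The *target* of this arc is $\gamma d_i(\kappa+y_i\mathbf 1[i\notin S])$. The target of any other arc $ij$ is $w_{ij}f_q(y_i,y_j)$. An arc is *open* if its flow is below its target.

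> **Algorithm** `label-cut`$(q,\gamma,\kappa,\delta)$
>
> 1. Start with $y=0$ on $V$ and all flows zero.
> 2. While an open arc leaves $s$, follow open arcs from $s$ until one of the following occurs.
>    - The walk reaches $t$ or repeats a node. Send flow along that path or cycle until one of its arcs reaches its target.
>    - The walk reaches a node $i\in V$ with no open outgoing arc. Raise $y_i$ to the next label.
> 3. Return $(y,F,g)$, where $g_i=\kappa d_i$ if $y_i>0$ and $g_i=a_i$ otherwise.

We count arithmetic operations, evaluations of $f_q$, and accesses to degrees and adjacency lists at unit cost.

**Theorem 4.** *For $1\le q\le2$, `label-cut` returns a state with $\mathrm{vol}(\operatorname{supp}y)\le\sigma/\kappa$ and $\|m-m^{(q)}\|_1\le\delta\sigma$. It runs in time*

$$
O\!\left(\frac{\sigma}{\kappa\,(\delta^2\gamma)^{1/q}}\,\log\frac2{\delta\gamma\kappa}\,\log\frac{2\sigma}\kappa\right),
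$$

*with an absolute implied constant.*

**Lemma 5.** *Throughout the algorithm, flow is conserved at every node of $V$, no node with label 1 needs raising, and:*

1. *$F_{ij}\le w_{ij}y_i$ on every arc;*
2. *$F_{ij}\ge w_{ij}f_q(y_i^-,y_j)$ whenever $i\in V$;*
3. *$0\le a_i\le d_i(\kappa+y_i\mathbf 1[i\notin S])$, and $a_i\ge d_i(\kappa+y_i^-\mathbf 1[i\notin S])$ if $y_i>0$.*

*Proof.* Paths from $s$ to $t$ and cycles preserve conservation. A flow increases only up to its target, and labels and the $a_i$ never decrease. This gives part 1 and the first half of part 3. A node is raised only when all its outgoing flows are at or above their targets, which gives the second half of part 3.

Part 2 holds initially and just after $i$ is raised. Raising $j$ only lowers its right side. When $F_{ij}$ decreases, it stays at or above its target $w_{ij}f_q(y_i,y_j)$. So part 2 always holds.

If $y_i=1$, all outgoing targets at $i$ are nonnegative and the sink target is positive. By conservation, some outgoing arc is open. ∎

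Conservation and part 1 give $a(V)\le\sigma$. By part 3, at all times

$$
\mathrm{vol}(\operatorname{supp}y)\le\sigma/\kappa,\qquad\sum_id_iy_i^-\le2\sigma. \tag{5}
$$

### 3.1 Accuracy analysis

The output is a state with $r_i=m_i-a_i\in[0,d_i(y_i-y_i^-)]$. On the support, $y_i-y_i^-\le\eta y_i^-+\tau$. So (5) gives

$$
\|r\|_1\le\sum_id_i(y_i-y_i^-)\le3\eta\sigma. \tag{6}
$$

No arc leaving $s$ is open at termination, so these arcs have no defect. For $i\in V$, part 2 of Lemma 5 shows that $L_{ij}(z)=0$ for $z\le y_i^-$. For $y_i^-<z\le y_i$ it gives

$$
L_{ij}(z)\le w_{ij}\big(f_q(z,y_j)-f_q(y_i^-,y_j)\big)\le2w_{ij}f_q(z,y_i^-).
$$

For $q>1$ the last step holds because $v\mapsto\operatorname{sgn}(v)|v|^\varepsilon$ is $\varepsilon$-Hölder with constant 2. For $q=1$ the difference is zero if $y_j>z$, and is at most $2z$ otherwise.

If $y_i^->0$ and $q>1$, then $f_q(z,y_i^-)\le z(\eta/\varepsilon)^\varepsilon\le\frac32z\eta^\varepsilon$. The final bound also holds for $q=1$. Such an arc therefore contributes at most $3w_{ij}\eta^qy_i^-$ to the defect. An arc with $y_i=\tau$ contributes at most $2w_{ij}\tau$.

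The weights at $i$, including the edge to $s$, sum to at most $2d_i$. By (5),

$$
D_q\le16\eta^q\sigma=0.08\,\delta^2\gamma\sigma. \tag{7}
$$

Since $\eta\le\delta/\sqrt{200}$, Lemma 3 gives $\|m-m^{(q)}\|_1\le(0.22+0.70)\delta\sigma\le\delta\sigma$.

### 3.2 Running time analysis

Let $N=(K+1)\sigma/\kappa$. Every visited node of $V$ is a seed, lies in the support, or is adjacent to the support. So $O(\sigma/\kappa)$ nodes are visited, and we initialize them on demand.

A raise at $i$ changes the targets of $O(d_i)$ edges. By (5), there are $O(N)$ target changes in total. Each augmentation puts an edge exactly on target, where it stays until one of its endpoints is raised. Hence edges reach their targets $O(N)$ times, and there are $O(N)$ augmentations.

To avoid retracing paths we use dynamic trees [8]. They support linking, cutting, finding a root, and minimizing or adding a constant along a path to a root, each in amortized logarithmic time. Every node keeps a list of its open arcs and uses at most one of them as its parent arc. The value stored on that arc is its distance to its target. Let $i$ be the root of the tree containing $s$.

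- If $i=t$, augment along the tree path.
- If $i$ has an open arc $ij$ and the root of $j$ is $i$, augment around the resulting cycle. If the root of $j$ is not $i$, link $ij$.
- If $i\in V$ has no open arc, cut the tree arcs entering $i$, raise $i$, and update the incident arcs.
- If $i=s$ has no open arc, stop.

Tree arcs are also cut when they reach their targets. There are $O(N)$ cuts, and therefore $O(N)$ links. The total time is $O(N\log(2\sigma/\kappa))$. Since $K=O(\eta^{-1}\log(1/(\eta\kappa)))$, Theorem 4 follows. ∎

### 3.3 More details on push

The push method of [1] has an accuracy parameter $\rho<1$, and its residual on the support lies in $[\rho\kappa d_i,\kappa d_i]$. Its output thus gives a state with zero defect and $\|r\|_1\le(1-\rho)\sigma/\rho$. So $1-\rho$ plays the role of $\delta$, and the work bound in [1] is at least $\sigma(\delta\gamma\kappa)^{-1/(q-1)}$. The exponential growth is a property of the method itself.

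**Proposition 6.** *Let $1<q\le2$ and $\kappa=1/4$, and let $G$ be a single unit edge with one endpoint as the seed. The push method with exact line search makes at least $(4\gamma)^{-1/(q-1)}$ pushes.*

*Proof.* Let node 1 be the seed. The residuals are $g_1=(1-x_1)^\varepsilon-F_{12}/\gamma$ and $g_2=F_{12}/\gamma-x_2^\varepsilon$. A push increases one coordinate, sets its residual to $\rho\kappa$, and increases the other residual. Both residuals therefore stay nonnegative, which gives $x_2\le x_1\le x_2+\gamma^{1/\varepsilon}$. So each push increases $x_1$ by at most $\gamma^{1/\varepsilon}$. At termination, $\frac12\ge g_1+g_2\ge1-2x_1^\varepsilon$, and hence $x_1\ge4^{-1/\varepsilon}$. ∎

For $q=1.1$ and $\gamma=10^{-3}$, this is more than $10^{23}$ pushes.

## 4 Main theoretical results – dependence on the exponent and cut quality

To compare two exponents $1\le q'<q$, we treat the $q$-solution as a state and bound its defect $D_{q'}$. Put $\theta=q-q'$. On each arc, the integrand has height $O(\theta)$ and is supported on an interval of logarithmic length $O(\theta)$. The defect is therefore quadratic in $\theta$, which compensates for the square root in Lemma 3.

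### 4.1 The defect of one arc

**Lemma 7.** *Let $D_{ij}$ be the contribution of arc $ij$ to the defect $D_{q'}$ of the $q$-solution. If $y_i\le y_j$, then $D_{ij}=0$. If $y_i>y_j$, put $u=1-x_j/x_i$ and $\ell=\log(e/u)$. Then*

$$
D_{ij}\le\min\big\{w_{ij}y_i,\ \theta\ell\,w_{ij}y_i,\ (e^{\theta\ell}-1)F_{ij}\big\}\cdot\min\big\{\theta u\ell,\ \log(y_i/y_j)\big\}.
$$

*Proof.* If $z<y_i\le y_j$, then $f_{q'}(z,y_j)\le f_q(z,y_j)\le f_q(y_i,y_j)$, so the integrand vanishes.

Let $y_i>y_j$, so that $y_j=y_i(1-u)^\varepsilon$ and $F_{ij}=w_{ij}y_iu^\varepsilon$. Put $\varepsilon'=q'-1$. We write the next two displays for $\varepsilon'>0$. Their conclusions hold at $\varepsilon'=0$ by taking limits.

Bernoulli's inequality and $(\varepsilon/\varepsilon')^{\varepsilon'}\le e^\theta$ give

$$
f_{q'}(y_i,y_j)=y_i\big(1-(1-u)^{\varepsilon/\varepsilon'}\big)^{\varepsilon'}\le y_i(u\varepsilon/\varepsilon')^{\varepsilon'}\le e^{\theta\ell}F_{ij}/w_{ij}.
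$$

Together with $f_{q'}(y_i,y_j)\le y_i$, this bounds $L_{ij}$ by the first minimum.

The integrand vanishes below $z_0=\|(y_j,F_{ij}/w_{ij})\|_{1/\varepsilon'}$, and $z_0\ge y_j$. Let $H=-u\log u-(1-u)\log(1-u)$, so that $H\le u\ell$. By the weighted AM–GM inequality,

$$
z_0=y_i\big(u\cdot u^{\theta/\varepsilon'}+(1-u)(1-u)^{\theta/\varepsilon'}\big)^{\varepsilon'}\ge y_ie^{-\theta H}.
$$

Thus $\log(y_i/z_0)$ is at most the second minimum. ∎

### 4.2 Main theorem and sharpness

**Theorem 8.** *On every graph, for every seed set and all $q,q'\in[1,\infty)$,*

$$
\frac{\|m^{(q)}-m^{(q')}\|_1}{\sigma}\le6\min\left\{\frac{|q-q'|}{\sqrt\gamma},\ \sqrt{|q-q'|\,\log\frac e\gamma\,\log\frac e{\gamma\kappa}}\right\}.
$$

*The second term is omitted when $\kappa=0$.*

*Proof.* Let $q'<q$, and call an arc *downhill* if $y_i>y_j$ in the $q$-solution. By (2), the sum of $w_{ij}y_i$ over downhill arcs is at most $2\sigma+\gamma\sigma\le3\sigma$.

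Since $u\ell^2\le4/e<3/2$, Lemma 7 gives $D_{q'}\le\frac92\theta^2\sigma$. Lemma 3 then gives the first bound.

For the second bound, put $\Lambda_1=\log(e/\gamma)$ and $\Lambda_2=\log(e/(\gamma\kappa))$. We may assume $\theta\Lambda_1\le1$, because the left side is at most 2. The function $u\ell$ is increasing in $u$ and is at most 1. Split the downhill arcs into three groups.

- **Arcs with $u<\gamma$.** Here $D_{ij}\le\theta\gamma\Lambda_1w_{ij}y_i$, for a total of at most $3\theta\Lambda_1\gamma\sigma$.
- **Arcs with $y_i<\gamma\kappa$.** Here $D_{ij}\le\theta\gamma\kappa w_{ij}$, for a total of at most $\theta\gamma\sigma$ by (2).
- **All other arcs.** Here $\ell\le\Lambda_1$. Let $h(z)=\max\{0,\log(ez/(\gamma\kappa))\}$. Since $h(y_i)\ge1$,

$$
D_{ij}\le2\theta\Lambda_1F_{ij}\min\{1,\log(y_i/y_j)\}\le2\theta\Lambda_1F_{ij}\big(h(y_i)-h(y_j)\big).
$$

The terms $F_{ij}(h(y_i)-h(y_j))$ are nonnegative on all downhill arcs. Summation by parts gives

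$$
\sum_{\text{downhill}}F_{ij}\big(h(y_i)-h(y_j)\big)=h(1)\sum_{i\in S}F_{si}-\gamma\sum_{i\in V}h(y_i)m_i\le\Lambda_2\gamma\sigma .
$$

Hence $D_{q'}\le6\theta\Lambda_1\Lambda_2\gamma\sigma$, and Lemma 3 completes the proof. ∎

The first bound says that $O(1/(\delta\sqrt\gamma))$ values of $q$ cover, to accuracy $\delta$, the entire family from the limit to PageRank. The second says that the limit is already a good approximation once $q-1\ll\log^{-2}(e/(\gamma\kappa))$. The first bound is optimal up to a constant.

**Theorem 9.** *There is an absolute constant $c>0$ with the following property. If $1<q\le3/2$ and $\gamma\le(q-1)/10$, then some tree with one seed and $\kappa=0$ satisfies*

$$
\|m^{(q)}-m^{(1)}\|_1\ge c\,\sigma\min\{1,(q-1)/\sqrt\gamma\}.
$$

*Proof.* Let $n=\lfloor1/\gamma\rfloor\ge20$. Take the complete binary tree of depth $n$, subdivide every edge to a right child once, and give all these edges weight 1. Attach a pendant node to each bottom node by an edge of weight $1/\gamma$. The seed is the root, so $\sigma=2$.

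Index the bottom nodes by $\omega\in\{0,1\}^n$, where $\omega_k=1$ if step $k$ goes right. Let $P_q(\omega)$ be the mass on that node and its pendant.

*The 1-solution.* The root has value $\gamma$. Relative to its parent, the value is divided by $1+2\gamma$ at a subdividing node, by $2+3\gamma$ at a branching node, and by $2+\gamma$ at a bottom node. A pendant has the same value $y$ as its neighbor and receives flow $y$. These values satisfy Definition 1. Therefore

$$
P_1(\omega)=(2+3\gamma)^{-(n-1)}(1+2\gamma)^{-\sum_k\omega_k}\ge e^{-3}2^{-n}.
$$

*The $q$-solution.* Since $\kappa=0$, conservation and connectedness give $x>0$. Every proper subtree has positive mass, so $x$ decreases away from the root. By homogeneity and uniqueness, the ratio of $x$ at a node to $x$ at its parent depends only on the weighted subtree hanging from that parent edge.

Let $\alpha_k$ be this ratio at the original nodes of depth $k$, and let $\beta_k$ be the ratio at the subdividing nodes just above them. Conservation gives

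$$
\begin{aligned}
(1/\alpha_n-1)^\varepsilon&\ge1,\\
(1/\beta_k-1)^\varepsilon&=(1-\alpha_k)^\varepsilon+2\gamma,\\
(1/\alpha_{k-1}-1)^\varepsilon&=(1-\alpha_k)^\varepsilon+(1-\beta_k)^\varepsilon+3\gamma\qquad(k\ge2).
\end{aligned}
$$

So $\alpha_n\le1/2$. If $\alpha_k\le1/2$, then $\beta_k\le2/3$. Since $2^{-1/2}+3^{-1/2}>1$, it follows that $\alpha_{k-1}\le1/2$. By induction, $\beta_k\le2/3$ for every $k$.

*Comparison.* The mass $P_q(\omega)$ is proportional to $\prod_k\beta_k^{\varepsilon\omega_k}$. So, for a constant $C$ independent of $\omega$,

$$
\log\frac{P_q(\omega)}{P_1(\omega)}=C-\sum_kc_k\omega_k,\qquad c_k\ge\varepsilon\log\tfrac32-2\gamma\ge\varepsilon/5 .
$$

We now use Erdős's Littlewood–Offord argument [9]. The $\omega$ for which this quantity lies in a given half-open interval of length $\varepsilon/5$ form an antichain. By Sperner's theorem there are at most $\binom n{\lfloor n/2\rfloor}\le2^n/\sqrt n$ of them.

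Put $J=\lfloor\sqrt n/4\rfloor\ge\sqrt n/8$. At least half of all $\omega$ then satisfy $|\log(P_q/P_1)|\ge J\varepsilon/5$. Consequently

$$
\|m^{(q)}-m^{(1)}\|_1\ge\sum_\omega|P_q(\omega)-P_1(\omega)|\ge\tfrac12e^{-3}\big(1-e^{-J\varepsilon/5}\big),
$$

which is the required bound. ∎

### 4.3 Cut quality

Let $T\supseteq S$ be a target cluster with $\mathrm{vol}(T)\le\mathrm{vol}(V)/16$ and $\phi(T)\le1/8$. Choose $\gamma=8\phi(T)$ and $\kappa=\sigma/(8\,\mathrm{vol}(T))$.

**Assumption 10 (leaking).** $\sum_{i\in T}w(i,V\setminus T)\,y_i^{(q)}\le2\phi(T)\sigma$.

This is the leaking inequality of [1], stated at our parameters. The guarantee in [1] also needs assumptions on mixing inside $T$, on its diameter, and on the placement of the seeds. We remove those at the cost of a logarithm, and we analyze the computed vector.

**Theorem 11.** *Let $1\le q\le2$ and suppose Assumption 10 holds. With $\delta=1/4$, `label-cut` runs in time $\tilde O(\mathrm{vol}(T)/\phi(T)^{1/q})$. Its output has a sweep set $R$ with $\mathrm{vol}(R)\le8\,\mathrm{vol}(T)$ and*

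$$
\phi(R)\le12\left(8\phi(T)\log\frac{8e\,\mathrm{vol}(T)}{\mathrm{vol}(S)}\right)^{1/q}.
$$

*Proof.* Let $(y,F,g)$ be the output and put $A_z=\{i\in V:y_i>z\}$. For $z>0$ we have $\mathrm{vol}(A_z)\le8\,\mathrm{vol}(T)\le\mathrm{vol}(V)/2$.

*Volume.* Assumption 10 and conservation give $m^{(q)}(V\setminus T)\le\sigma/4$. Hence $m(V\setminus T)\le\sigma/2$. At termination, $F_{si}\ge\gamma d_if_q(1,y_i)\ge\gamma d_i(1-y_i)$, so

$$
m(V)\ge a(V)\ge\sigma-\sum_{i\in S}d_iy_i .
$$

It follows that $\sum_{i\in T}d_i(y_i+\kappa)\ge\sigma/2$, and therefore

$$
\int_\kappa^1\mathrm{vol}(A_z)\,dz\ge\sum_{i\in T}d_i(y_i-\kappa)\ge\sigma/4 .
$$

*Cut.* The net flow from $A_z$ to $V\setminus A_z$ is at most $\gamma\sigma$. By the definition of the defect and (7),

$$
\int_\kappa^1\sum_{i\in A_z,\,j\in V\setminus A_z}w_{ij}f_q(z,y_j)\,\frac{dz}z\le\gamma\sigma\log\frac1\kappa+D_q\le\gamma\sigma\log\frac e\kappa .
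$$

Consider an arc of $G$ with $y_i>b:=\max(y_j,\kappa)$, and put $\xi_{ij}=1-b/y_i$. For $b<z<y_i$ we have $f_q(z,y_j)/z\ge((z-b)/y_i)^\varepsilon$. The arc thus contributes at least $w_{ij}y_i\xi_{ij}^q/q$ to the integral. Summing over these arcs,

$$
\sum w_{ij}y_i\xi_{ij}^q\le2\gamma\sigma\log(e/\kappa).
$$

Also $\sum w_{ij}y_i\le\sum_id_iy_i\le3\sigma$ by (5) and (6). Hölder's inequality gives

$$
\int_\kappa^1\mathrm{cut}(A_z)\,dz=\sum w_{ij}y_i\xi_{ij}\le3\sigma\big(\gamma\log(e/\kappa)\big)^{1/q}.
$$

Comparing the cut and volume integrals gives the required level. ∎

For $q=2$ the leaking inequality holds for many seeds, by reversibility of the random walk [2, 10]. We do not prove it for $q<2$ on general graphs. On symmetric graphs, a standard mass-transport argument removes the need for it.

**Corollary 12.** *Let $G$ be vertex-transitive and let $T$ be any nonempty set with $|T|\le|V|/16$ and $\phi(T)\le1/8$. Use $q=1$, $\gamma=8\phi(T)$, $\kappa=1/(8|T|)$ and $\delta=1/4$. From every single seed, `label-cut` and a sweep find a set $R$ with $|R|\le8|T|$ and*

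$$
\phi(R)\le96\,\phi(T)\log(8e|T|)
$$

*in time $\tilde O(\mathrm{vol}(T)/\phi(T))$.*

*Proof.* Let $Y_{vi}$ be the value at $i$ of the 1-solution seeded at $v$. By uniqueness, $Y$ is invariant under automorphisms. All its row and column sums therefore agree, and they are at most 2 by (2).

Averaged over seeds $v\in T$, the left side of Assumption 10 is at most $2\,\mathrm{cut}(T)/|T|=2\phi(T)\sigma$. So some $v\in T$ satisfies the assumption. An automorphism takes $v$ to the given seed, and we apply Theorem 11 to the image of $T$. ∎

## 5 Examples

The following calculations solve the equations of Definition 1 for $q=1$ away from the seed on two infinite graphs. They are illustrations and are not used above.

**Trees.** Take an unweighted tree with minimum degree at least 2, rooted at the seed, and let $\kappa=0$. For a child $j$ of $i$, the equations are satisfied by $y_j=y_i/(d_j-1+\gamma d_j)$. Flow that is not absorbed at $j$ splits equally among its children. The solution is thus a killed non-backtracking random walk, whereas $q=2$ gives a killed simple random walk.

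**The grid.** On $\mathbb Z^2$, drop the absorption terms and put $y_i=1/(2k+1)$, where $k=\|i\|_\infty$. For $k\ge1$, each side of the $k$th ring has $2k-1$ non-corner nodes. Together they receive flow 1 and send $(2k-1)/(2k+1)$ outward. The remainder travels along the ring, $1/(2k+1)$ to each corner, which is exactly the permitted capacity. Each corner passes this flow on through its two outward edges. So $y$ solves the equations, and its level sets are exact squares. This agrees with the square contours observed in [1] at $q=1.25$.

## 6 Related work and discussion

The closest work is that of Liu and Gleich [1], whose objective we use and whose theory requires $q>1$. The flow diffusion of Fountoulakis, Wang and Yang [5] has no $q$-norm penalty on the nodes. Its solver also slows down as $q\to1$. Its conductance bound needs no leaking assumption, but loses a factor $\mathrm{vol}(T)/\mathrm{vol}(S)$ where Theorem 11 loses a logarithm. The $\ell_1$ diffusion of [19] places the 1-norm on flows, which is the opposite end of the family, and produces shortest-path balls.

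Without absorption, the continuum analogue of a 1-solution satisfies $\operatorname{div}(y\nabla y/|\nabla y|)=0$. This is the operator of diffusion in transparent media [15]. For $v=-\log y$ it becomes $\operatorname{div}(\nabla v/|\nabla v|)=|\nabla v|$, the level-set equation of inverse mean curvature flow studied by Huisken and Ilmanen [7]. The levels in Theorem 2 correspond to the jumps of their weak flow to minimizing hulls. Moser [6] obtained that flow as a limit of $p$-harmonic functions, and the convergence has since been strengthened [16]. Lipschitz dependence on $p$ is known for variational eigenvalues of the graph $p$-Laplacian [20]. We know of no earlier graph-independent estimate for the solution vectors. The idea in Lemma 3 of averaging an $L^1$ comparison inequality follows Kuznetsov's error estimates for conservation laws [14].

Our algorithm uses ideas from $\varepsilon$-relaxation for convex flows [12] and from dynamic-tree implementations of flow algorithms [8, 13]. The new ingredient is the proof that a geometric grid of $\tilde O((\delta^2\gamma)^{-1/q})$ labels in the variable $x^{q-1}$ is enough. The constraint $F_{ij}\le w_{ij}y_i$ resembles the label-dependent capacities of capacity releasing diffusion [11]. That rule was introduced by design, whereas here a similar one arises as the limit of the convex problem. Accelerated local algorithms are already known for $q=2$ (see [17]), and convex flow problems can be solved globally in almost-linear time [18]. Theorem 4 adds strong locality with a bound that is uniform down to $q=1$.

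Two quantitative questions remain. The running time is polynomial in $1/\delta$, and we do not know whether the exact cascade of Theorem 2 can be computed in time nearly linear in its support volume. We also do not know whether the logarithmic bound in Theorem 8 is sharp.

## References

[1] M. Liu and D. F. Gleich. Strongly local p-norm-cut algorithms for semi-supervised learning and local graph clustering. arXiv:2006.08569, 2020.

[2] R. Andersen, F. Chung and K. Lang. Local graph partitioning using PageRank vectors. FOCS, 2006.

[3] R. Andersen and K. Lang. An algorithm for improving graph partitions. SODA, 2008.

[4] L. Orecchia and Z. A. Zhu. Flow-based algorithms for local graph clustering. SODA, 2014.

[5] K. Fountoulakis, D. Wang and S. Yang. p-Norm flow diffusion for local graph clustering. ICML, 2020.

[6] R. Moser. The inverse mean curvature flow and p-harmonic functions. *J. Eur. Math. Soc.* 9, 2007.

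[7] G. Huisken and T. Ilmanen. The inverse mean curvature flow and the Riemannian Penrose inequality. *J. Differential Geom.* 59, 2001.

[8] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.* 26, 1983.

[9] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.

[10] Z. A. Zhu, S. Lattanzi and V. Mirrokni. Local graph clustering beyond Cheeger's inequality. arXiv:1304.8132, 2013.

[11] D. Wang, K. Fountoulakis, M. Henzinger, M. W. Mahoney and S. Rao. Capacity releasing diffusion for speed and locality. ICML, 2017.

[12] D. P. Bertsekas, L. C. Polymenakos and P. Tseng. An ε-relaxation method for separable convex cost network flow problems. *SIAM J. Optim.* 7, 1997.

[13] A. V. Goldberg and R. E. Tarjan. Finding minimum-cost circulations by successive approximation. *Math. Oper. Res.* 15, 1990.

[14] N. N. Kuznetsov. Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation. *USSR Comput. Math. Math. Phys.* 16, 1976.

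[15] F. Andreu, V. Caselles, J. M. Mazón and S. Moll. A diffusion equation in transparent media. *J. Evol. Equ.* 7, 2007.

[16] L. Benatti, A. Pluda and M. Pozzetta. Fine properties of nonlinear potentials and a unified perspective on monotonicity formulas. arXiv:2411.06462, 2024.

[17] G. Cui, Z. Wei and M. Yang. Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.

[18] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS, 2022.

[19] M. Satayeva, A. Gionis and M. C. Pindiprolu. Fast local graph clustering via ℓ₁ diffusion. arXiv:2612.29304, 2026.

[20] P. Deidda, F. Tudisco and D. Zhang. Nonlinear spectral graph theory. arXiv:2504.03566, 2025.
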